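# A Short Proof of the Block Restricted Isometry Property for Fourier Measurements

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Stable recovery of block sparse signals is guaranteed by the block restricted isometry property (RIP). Consider signals with $q\ge2$ blocks of size $d$ and block sparsity $s\ge2$. A theorem of Pan and Gao states that independently selected rows of the Fourier matrix have the block RIP with high probability once their expected number is of order $sd\log q\,\log(sd\log q)\log^2 s$. We give a short, self-contained proof of this theorem, including its probability estimate. The proof simplifies the descent method of Burstein, Iosevich and Krause, replacing their hierarchy of thresholds and correction records by one greedy sequence and one integral. It does not need the factor $\log^2 s$, and it applies to every $N\times N$ unitary matrix with entries of size $O(N^{-1/2})$.**

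## I. Introduction

In many applications of compressive sensing, the nonzero entries of the unknown signal come in blocks. In [2], Eldar and Mishali introduced the block RIP, showed that it guarantees stable recovery by group norm minimization, and verified it for Gaussian matrices. In [1], Pan and Gao considered random rows of the discrete Fourier transform (DFT) matrix and stated the measurement bound quoted in the abstract.

The argument in [1] adapts that of Rudelson and Vershynin [3]. It uses Gaussian comparison, Dudley's inequality and two covering number estimates, and it refers to [3] for the probability bound. In [4], the same method was extended to general sparsity models. For ordinary sparsity, Bourgain [5] and Haviv and Regev [6] gave more elementary arguments, which approximate the level sets of the measurements one scale at a time.

The closest work to ours is that of Burstein, Iosevich and Krause [7]; see also [8], [9]. Their key observation is that a single descent potential can pay for the approximations at all scales. At fixed distortion, they obtain the RIP of order $r$ from $O(r\log(2eN/r)\log 2r)$ rows, with polynomially small failure probability, when at most half of the rows are sampled on average. Taking $r=4sd$ already improves the count in [1]. Their argument is the simplest route to that count that we know of.

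In this paper, we give a considerably shorter proof. Our contribution is the proof, not the order of the bound. There are three steps.

1. Greedy descent produces approximations whose maximal errors are square summable.
2. A union bound controls random signs on the level sets of these approximations, and we integrate it over the level.
3. Comparison with a second sample turns random signs into random rows.

The shared potential, the union bound weighted by the number of updates, and the use of the symmetric difference of two samples are taken from [7]. Section IV explains what has been removed and credits the other ingredients.

## II. Review and Problem Formulation

Logarithms are natural, $\langle \mathbf u,\mathbf v\rangle=\sum_l\bar u_lv_l$, and $C,C_0,C_1,C_2$ are positive absolute constants.

*Definition 1 (block sparsity):* Let $N=qd$, and let $B=\{\mathbf b_1,\dots,\mathbf b_q\}$ be a partition of $\{1,\dots,N\}$ into blocks of size $d$. A vector $\mathbf x\in\mathbb C^N$ is $s$-block sparse if at most $s$ of the subvectors $\mathbf x(\mathbf b_j)$ are nonzero.

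We use the group norms
$$\|\mathbf x\|_{1,2}=\sum_{j=1}^q\|\mathbf x(\mathbf b_j)\|_2,\qquad \|\mathbf a\|_{\infty,2}=\max_{j\le q}\|\mathbf a(\mathbf b_j)\|_2 .$$
By the Cauchy–Schwarz inequality, $|\langle\mathbf a,\mathbf x\rangle|\le\|\mathbf a\|_{\infty,2}\|\mathbf x\|_{1,2}$, and every $s$-block sparse unit vector belongs to
$$T_s=\{\mathbf x\in\mathbb C^N:\ \|\mathbf x\|_2=1,\ \|\mathbf x\|_{1,2}\le\sqrt s\}.$$

Let $\mathbf\Phi$ be an $N\times N$ unitary matrix and let $0<M\le N$. Let $\tau_1,\dots,\tau_N$ be independent Bernoulli variables with mean $M/N$. The measurement matrix $\mathbf\Phi^\Omega$ consists of the rows indexed by $\Omega=\{i:\tau_i=1\}$, so that $E|\Omega|=M$. Put
$$Q(\mathbf x)=\frac NM\|\mathbf\Phi^\Omega\mathbf x\|_2^2 .$$

*Definition 2 (block RIP [2]):* The block RIP constant $\delta_{s|B}$ is the maximum of $|Q(\mathbf x)-1|$ over all $s$-block sparse unit vectors $\mathbf x$.

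The definition in [1] allows any normalizing factor in place of $N/M$. Fixing the factor only strengthens the conclusions below.

Our goal is Theorem 1 of [1]. It says that, for the DFT matrix and $0<\varepsilon\le1$, the condition
$$M\ge C\,\frac{sd\log q}{\varepsilon^2}\,\log\frac{sd\log q}{\varepsilon^2}\,\log^2s\tag{1}$$
implies $\delta_{4s|B}<1/2$ with probability greater than $1-5e^{-c/\varepsilon^2}$, for an absolute constant $c>0$.

*Remark 1:* Condition (1) presupposes $s,q\ge2$, since otherwise its right side is zero or undefined. Theorem 1 below also covers $s=1$ and $q=1$.

## III. Block RIP Guarantees by Greedy Descent

For the two lemmas, fix $m\ge1$ and vectors $\mathbf a_1,\dots,\mathbf a_m\in\mathbb C^N$ with $\|\mathbf a_i\|_{\infty,2}\le1$.

Let $\Gamma$ be the set of complex numbers whose real and imaginary parts are integer multiples of $m^{-1/2}$ in $[-2,2]$. Then $|\Gamma|\le(4\sqrt m+1)^2\le25m$. An *atom* is a vector $c\,\mathbf a_i$ with $c\in\Gamma$, so there are at most $25m^2$ atoms.

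For $\boldsymbol\theta\in\mathbb C^N$, write $r_j=\|\boldsymbol\theta(\mathbf b_j)\|_2$ and define
$$Z(\boldsymbol\theta)=\sum_{j=1}^q\cosh r_j,\qquad \mathbf y(\boldsymbol\theta)=\nabla\log Z(\boldsymbol\theta).$$
The function $Z$ is smooth, and the gradient is taken with respect to the real inner product $\operatorname{Re}\langle\cdot,\cdot\rangle$. The $j$-th block of $\mathbf y(\boldsymbol\theta)$ has norm $\sinh r_j/Z(\boldsymbol\theta)$. Hence $\mathbf y(\mathbf 0)=\mathbf 0$ and $\|\mathbf y(\boldsymbol\theta)\|_{1,2}\le1$.

**Lemma 1:** For every $\mathbf x$ with $\|\mathbf x\|_{1,2}\le1$ there are vectors $\boldsymbol\theta_0=\mathbf 0,\boldsymbol\theta_1,\dots,\boldsymbol\theta_{m-1}$, with $\boldsymbol\theta_k$ a sum of $k$ atoms, whose errors $e_k=\max_i|\langle\mathbf a_i,\mathbf x-\mathbf y(\boldsymbol\theta_k)\rangle|$ satisfy
$$\sum_{k=0}^{m-1}e_k^2\le2\log(2eq).\tag{2}$$

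*Proof:* Let $G(\boldsymbol\theta)=\log Z(\boldsymbol\theta)-\operatorname{Re}\langle\boldsymbol\theta,\mathbf x\rangle$. Then $G(\mathbf 0)=\log q$. Also $G\ge-\log2$ everywhere, because $\operatorname{Re}\langle\boldsymbol\theta,\mathbf x\rangle\le\max_jr_j\le\log(2Z(\boldsymbol\theta))$.

At a point of norm $r$, the Hessian of $\cosh\|\cdot\|_2$ has eigenvalues $\cosh r$ and $(\sinh r)/r\le\cosh r$. So the second derivatives in any direction $\mathbf v$ satisfy $G''\le Z''/Z\le\|\mathbf v\|_{\infty,2}^2$. With $\rho=\langle\mathbf a_i,\mathbf x-\mathbf y(\boldsymbol\theta)\rangle$, Taylor's formula gives
$$G(\boldsymbol\theta+c\,\mathbf a_i)-G(\boldsymbol\theta)\le-\operatorname{Re}(\bar c\rho)+\tfrac12|c|^2=\tfrac12|c-\rho|^2-\tfrac12|\rho|^2.\tag{3}$$

At $\boldsymbol\theta=\boldsymbol\theta_k$, choose $i$ with $|\rho|=e_k$. Since $|\rho|\le2$, some $c\in\Gamma$ has $|c-\rho|^2\le2/m$. Set $\boldsymbol\theta_{k+1}=\boldsymbol\theta_k+c\,\mathbf a_i$. By (3),
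$$e_k^2\le2G(\boldsymbol\theta_k)-2G(\boldsymbol\theta_{k+1})+2/m.$$
Summing over $0\le k<m$ gives $\sum_ke_k^2\le2\log(2q)+2$, which is (2). ■

**Lemma 2:** Let $\sigma_1,\dots,\sigma_m$ be independent uniform signs, and let $0<\eta\le1/8$ and $t>0$. With probability at least $1-2e^{-t}$, every $\mathbf x$ with $\|\mathbf x\|_{1,2}\le1$ satisfies
$$\Big|\sum_{i=1}^m\sigma_i|\langle\mathbf a_i,\mathbf x\rangle|^2\Big|\le4\eta\sum_{i=1}^m|\langle\mathbf a_i,\mathbf x\rangle|^2+w(m),\tag{4}$$
where
$$w(m)=\frac{\log(2eq)\log(50m^3)}{\eta^3}+\frac t{2\eta}.$$

*Proof:* For $0\le k<m$, let $\mathcal S_k$ be the family of all sets
$$\{i:|\langle\mathbf a_i,\mathbf y(\boldsymbol\theta)\rangle|>u\},$$
where $u>0$ and $\boldsymbol\theta$ is a sum of $k$ atoms. Let $\mathcal S_m$ be the family of all subsets of $\{1,\dots,m\}$. We have $\mathcal S_0=\{\emptyset\}$. Each $\boldsymbol\theta$ gives at most $m$ nonempty sets, so for $1\le k\le m$ the family $\mathcal S_k$ has at most $(25m^3)^k$ nonempty members.

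Since $Ee^{2\eta(\sigma_i-\eta)}=e^{-2\eta^2}\cosh2\eta\le1$, Markov's inequality shows that a fixed set $S$ violates
$$2\eta\sum_{i\in S}(\sigma_i-\eta)\le k\log(50m^3)+t\tag{5}$$
with probability at most $(50m^3)^{-k}e^{-t}$. The empty set never violates it. Thus (5) holds for all $0\le k\le m$ and all $S\in\mathcal S_k$, except with probability at most $\sum_{k\ge1}2^{-k}e^{-t}=e^{-t}$. Assume that it does.

Fix $\mathbf x$, write $f_i=|\langle\mathbf a_i,\mathbf x\rangle|\le1$, and take $\boldsymbol\theta_k$ and $e_k$ from Lemma 1. For $0<u<1$, let $k(u)$ be the first $k<m$ with $e_k\le\eta u$, and put
$$S_u=\{i:|\langle\mathbf a_i,\mathbf y(\boldsymbol\theta_{k(u)})\rangle|>u\}.$$
If there is no such $k$, put $k(u)=m$ and $S_u=\{i:f_i>u\}$. In both cases $S_u\in\mathcal S_{k(u)}$ and
$$\{i:f_i>(1+\eta)u\}\subseteq S_u\subseteq\{i:f_i>(1-\eta)u\}.$$
Both $k(u)$ and $S_u$ are piecewise constant in $u$. By these inclusions, the numbers $h_i=\int_0^1\mathbf 1\{i\in S_u\}\,2u\,du$ satisfy
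$$\frac{f_i^2}{(1+\eta)^2}\le h_i\le\frac{f_i^2}{(1-\eta)^2}.\tag{6}$$
Moreover, $k(u)\le\#\{k<m:e_k>\eta u\}$, so (2) gives
$$\int_0^1k(u)\,2u\,du\le\sum_{k<m}\frac{e_k^2}{\eta^2}\le\frac{2\log(2eq)}{\eta^2}.\tag{7}$$

Now apply (5) to $S_u$ and integrate against $2u\,du$ over $(0,1)$. By (7),
$$\sum_i(\sigma_i-\eta)h_i\le w(m).$$
For $\eta\le1/8$ we have $\frac{1-\eta}{(1+\eta)^2}\ge1-4\eta$ and $\frac{1+\eta}{(1-\eta)^2}\le1+4\eta$. Hence (6) gives $(\sigma_i-4\eta)f_i^2\le(\sigma_i-\eta)h_i$ for either value of $\sigma_i$. This proves (4) without the absolute value. Applying the same argument to the signs $-\sigma_i$ completes the proof. ■

We now return to the sampling model of Section II.

**Theorem 1:** Let $\mathbf\Phi$ be unitary with $|\Phi_{il}|\le K/\sqrt N$ for all $i,l$. Let $s\ge1$, $0<\delta\le1$, $t\ge1$ and $1\le M\le N$. If
$$M\ge C_0K^2sd\left(\frac{\log(2q)\log(2M)}{\delta^4}+\frac t{\delta^2}\right),\tag{8}$$
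then, with probability at least $1-4e^{-t}$, we have $|Q(\mathbf x)-1|\le\delta$ for all $\mathbf x\in T_s$. In particular, $\delta_{s|B}\le\delta$.

*Proof:* Put $\eta=\delta/16$ and $\kappa=K^2sd/M$. Unitarity forces $K\ge1$. For $C_0$ large enough, (8) implies
$$\kappa\,w(5M)\le\eta,\qquad\kappa\le\eta^2/4,\qquad M\ge t.\tag{9}$$
Define $\mathbf a_i$ by $\langle\mathbf a_i,\mathbf x\rangle=\sqrt N(\mathbf\Phi\mathbf x)_i/(K\sqrt d)$, so that $\|\mathbf a_i\|_{\infty,2}\le1$. For $\mathbf x\in T_s$, put $f_i=|\langle\mathbf a_i,\mathbf x/\sqrt s\rangle|\le1$. Then
$$Q(\mathbf x)=\kappa\sum_i\tau_if_i^2,\qquad EQ(\mathbf x)=1,\qquad\operatorname{Var}Q(\mathbf x)\le\kappa^2\frac MN\sum_if_i^4\le\kappa.\tag{10}$$

Let $(\tau_i')$ be an independent copy of $(\tau_i)$, let $Q'$ be the corresponding form, and let $I=\{i:\tau_i\ne\tau_i'\}$. Since $Ee^{|I|}\le(1+2(e-1)M/N)^N\le e^{4M}$, we have $P(|I|>5M)\le e^{-M}\le e^{-t}$.

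Given $I$, the differences $\sigma_i=\tau_i-\tau_i'$ for $i\in I$ are independent uniform signs. Also
$$Q(\mathbf x)-Q'(\mathbf x)=\kappa\sum_{i\in I}\sigma_if_i^2,\qquad\kappa\sum_{i\in I}f_i^2\le Q(\mathbf x)+Q'(\mathbf x).$$
Apply Lemma 2 to $(\mathbf a_i)_{i\in I}$, the case $I=\emptyset$ being trivial. By (9), except with probability at most $3e^{-t}$,
$$|Q(\mathbf x)-Q'(\mathbf x)|\le4\eta\big(Q(\mathbf x)+Q'(\mathbf x)\big)+\eta\quad\text{for all }\mathbf x\in T_s.\tag{11}$$

Call $\Omega$ *bad* if $D=|Q(\mathbf x)-1|>16\eta$ for some $\mathbf x\in T_s$, and fix one such $\mathbf x$ for each bad $\Omega$. Given a bad $\Omega$, Chebyshev's inequality with (9) and (10) shows that $|Q'(\mathbf x)-1|\le\eta$ with probability at least $3/4$. In that case (11) must fail, since it would give
$$D\le2\eta+4\eta(2+\eta+D)\le11\eta+D/4,$$
and hence $D<16\eta$. Therefore $\frac34P(\Omega\text{ is bad})\le3e^{-t}$. ■

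**Theorem 2 (Theorem 1 of [1]):** Let $\mathbf\Phi$ be the unitary DFT matrix, and let $s,q\ge2$ and $0<\varepsilon\le1$. If $M\le N$ satisfies (1) with a sufficiently large absolute constant $C$, then $\delta_{4s|B}<1/2$ with probability greater than $1-5e^{-1/\varepsilon^2}$. The same holds with the factor $\log^2s$ deleted from (1).

*Proof:* Put $X=sd\log q/\varepsilon^2$. Then $X\ge2\log2$, so $\log X>0.3$. Either form of the hypothesis gives
$$\mu:=M/X\ge C_2\log X\ge0.3\,C_2,\qquad C_2=C\log^22.$$
We apply Theorem 1 with $K=1$, order $4s$, $\delta=1/4$ and $t=\varepsilon^{-2}$. The right side of (8) is then at most
$$C_1X\log(2M)=C_1X\big(\log X+\log(2\mu)\big).$$
For large $C$, both $C_1\log X$ and $C_1\log(2\mu)$ are at most $\mu/2$, so (8) holds. Thus $\delta_{4s|B}\le1/4$ with probability at least $1-4e^{-1/\varepsilon^2}$. ■

This completes the proof of the theorem of [1]. The following optional refinement shows that the same argument also reaches the sharper logarithms of [7].

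*Remark 2:* For $1\le s\le q$, put $L=\log(2eq/s)$. Then (8) can be replaced by
$$M\ge C_0K^2sd\left(\frac{L\log(2K^2sd/\delta)}{\delta^4}+\frac t{\delta^2}\right),\tag{12}$$
after increasing $C_0$. Two changes are needed.

First, the lemmas are applied only to vectors that also satisfy $\|\mathbf x\|_2^2=1/s$. Let $\lambda=\log(2Z(\boldsymbol\theta)/s)\ge0$. The bounds $r_j\le\lambda+(r_j-\lambda)_+$ and $v_+^2\le e^v$, with Cauchy–Schwarz, give
$$\operatorname{Re}\langle\boldsymbol\theta,\mathbf x\rangle\le\lambda+\Big(\frac1s\sum_je^{r_j-\lambda}\Big)^{1/2}\le\lambda+1.$$
Hence $G(\mathbf 0)-\inf G\le L$.

Second, put $R=5M/L\ge1$, so that $m\le RL$, and give $\Gamma$ the mesh $R^{-1/2}$. Then $\sum_ke_k^2\le2L+2m/R\le4L$, and there are at most $25R^2L$ atoms. The order of the summands does not matter, so the number of sums of $k\le m$ atoms is at most $(26R^2L)^k/k!\le e^L(26R^2)^k$. Thus $\mathcal S_k$ has at most $e^{2L}(26R^3)^k$ nonempty members.

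For these vectors, (4) therefore holds with $w=2L\log(52R^3)/\eta^3+(2L+t)/(2\eta)$. Condition (12) implies (9) for this $w$, and the rest of the proof is unchanged. For $d=K=1$ and fixed $\delta$, this is the order obtained in [7].

## IV. Comparisons

*The chaining proof.* The argument of [1], [3] needs Gaussian comparison, Dudley's inequality, Maurey's covering estimate, a volumetric covering estimate and a separate concentration theorem. Section III uses none of these. Its probabilistic tools are the union bound and the inequalities of Markov and Chebyshev.

One step of [1] also needs repair. The last inequality in its display (9) applies Cauchy–Schwarz term by term inside a sum with Gaussian coefficients $g_i$ of both signs. Take all $N$ Fourier rows, scaled to have entries of modulus one, with $d=1$ and $s=2$. Apart from the common constant, the proposed upper bound is $2E|\sum_ig_i|\le2\sqrt N$. The quantity being bounded is at least the expected largest modulus of a nonzero-frequency Fourier sum of $(g_i)$, which has order $\sqrt{N\log N}$. Theorem 2 confirms that the stated result is nevertheless correct.

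*The entropic descent proof.* The argument in [7] proceeds as follows.

- It fixes a finite geometric grid of thresholds.
- It labels each pair of a row and a threshold, and proves a margin estimate for these labels.
- It represents the signal by a probability distribution and bounds the prediction mistakes by relative entropy.
- It reconstructs amplitude bands from the records of mistakes, and sums the costs of these records across the grid.

The real case occupies Sections 2–4 of that paper, and complex matrices are treated afterwards.

The simplification here is to run the descent without reference to any threshold. Always correcting the largest residual gives the single inequality (2). The level $u$ enters only afterwards, as a stopping rule, and all accounting across levels reduces to the integral (7). No threshold grid, labels, comparison distribution or reconstruction procedure is needed. Complex entries and blocks require no separate argument.

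*Other sources.* The iteration in Lemma 1 is greedy (Gauss–Southwell) coordinate descent on $G$, and $\mathbf y$ is a mirror map as in mirror descent [10]. Zhang [11] bounded covering numbers by counting the updates of an online algorithm. The hyperbolic cosine of a norm was used as a potential by Pinelis [12]. The use of level sets for the RIP appears in [5], [6], and the comparison with a second sample is due to Vapnik and Chervonenkis [13].

## V. Conclusions

We have proved the block RIP theorem of [1] from one greedy approximation lemma, one integrated union bound and a comparison of two samples. For independently selected Fourier rows and $s,q\ge2$, an expected number $C\varepsilon^{-2}sd\log q\,\log(\varepsilon^{-2}sd\log q)$ of measurements gives $\delta_{4s|B}<1/2$ with probability at least $1-4e^{-1/\varepsilon^2}$. Theorem 1 extends this to unitary matrices with uniformly small entries. We have not optimized its dependence on the distortion $\delta$.

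## References

[1] J. Pan and F. Gao, "Minimum Fourier measurements for stable recovery of block sparse signal."

[2] Y. C. Eldar and M. Mishali, "Robust recovery of signals from a structured union of subspaces," *IEEE Trans. Inf. Theory*, vol. 55, no. 11, pp. 5302–5316, 2009.

[3] M. Rudelson and R. Vershynin, "On sparse reconstruction from Fourier and Gaussian measurements," *Commun. Pure Appl. Math.*, vol. 61, pp. 1025–1045, 2008.

[4] M. Junge and K. Lee, "Generalized notions of sparsity and restricted isometry property. Part I: A unified framework," arXiv:1706.09410, 2017.

[5] J. Bourgain, "An improved estimate in the restricted isometry problem," in *Geometric Aspects of Functional Analysis*, Lecture Notes in Math., vol. 2116, Springer, 2014, pp. 65–70.

[6] I. Haviv and O. Regev, "The restricted isometry property of subsampled Fourier matrices," arXiv:1507.01768, 2015.

[7] W. Burstein, A. Iosevich, and B. Krause, "Fourier ratio and restricted isometry via entropic descent," arXiv:2609.22568, 2026.

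[8] W. Burstein, A. Iosevich, and B. Krause, "Bourgain's $\Lambda(p)$ selection theorem: a greedy proof with polynomial failure bounds," arXiv:2609.12566, 2026.

[9] W. Burstein, A. Iosevich, and B. Krause, "A hierarchical online-compression approach to proportional subsets of bounded orthonormal systems," arXiv:2610.39025, 2026.

[10] A. Beck and M. Teboulle, "Mirror descent and nonlinear projected subgradient methods for convex optimization," *Oper. Res. Lett.*, vol. 31, no. 3, pp. 167–175, 2003.

[11] T. Zhang, "Covering number bounds of certain regularized linear function classes," *J. Mach. Learn. Res.*, vol. 2, pp. 527–550, 2002.

[12] I. Pinelis, "Optimum bounds for the distributions of martingales in Banach spaces," *Ann. Probab.*, vol. 22, no. 4, pp. 1679–1706, 1994.

[13] V. N. Vapnik and A. Ya. Chervonenkis, "On the uniform convergence of relative frequencies of events to their probabilities," *Theory Probab. Appl.*, vol. 16, no. 2, pp. 264–280, 1971.
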